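# NONPARAMETRIC ESTIMATION OF THE RANDOM EFFECTS DENSITY IN NONLINEAR MIXED-EFFECTS MODELS WITH UNKNOWN ORDINARY SMOOTH NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $Y_{k,j}=g(t_j,\theta_k)+\varepsilon_{k,j}$ for $N$ individuals seen at $J\ge d+1$ fixed times. The random effects $\theta_k$ lie in a known compact subset of $\mathbb R^d$, the function $g$ is known and smooth, and any $d$ noiseless values determine $\theta_k$. The noise law is unknown and may be asymmetric. It is centered, has finite variance, and its characteristic function does not vanish and decays no faster than $|u|^{-\delta}$, $\delta>1/2$. Under a nondegeneracy condition on the times, we estimate the joint density of the random effects at a polynomial rate. When its Sobolev smoothness $b$ exceeds a threshold $b_0$, the rate is $N^{-2b/(2b+2d\delta+d)}$, which is minimax even for known noise. The estimator uses neither $b$ nor $\delta$. In general $b_0$ depends on the model, on $\delta$ and on an $\mathbb L^2$ bound for the density; it equals $\delta$ in several standard models. Some threshold is necessary: for $b<\delta-(d+1)/2$, no estimator attains the known-noise rate. In analytic models other than the pure random intercept, the nondegeneracy condition holds for almost every design.

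**Keywords.** Nonlinear mixed-effects model, Deconvolution, Unknown noise, Minimax rate, Adaptive estimation

**MSC 2020 subject classification** 62G07, 62C20

## 1. Introduction

In population pharmacokinetics and in growth studies, each subject follows a known curve whose parameters are random and enter nonlinearly. The measurement on individual $k$ at time $t_j$ is

$$Y_{k,j}=g(t_j,\theta_k)+\varepsilon_{k,j},\qquad k=1,\dots,N,\quad j=1,\dots,J. \tag{1}$$

We write $g_j=g(t_j,\cdot)$ and work under the following assumptions.

- [A1] The function $g$ and the times are known, and $J\ge d+1$ is fixed.
- [A2] The errors are i.i.d. and centered, with unknown law $Q$.
- [A3] The $\theta_k$ are i.i.d. with an unknown density $f$, which vanishes outside a known compact set $\Theta\subset\mathbb R^d$.
- [A4] Errors and random effects are independent.
- [A5] There is an open set $\Omega\supset\Theta$ such that, for every set $I$ of $d$ indices, $G_I=(g_l)_{l\in I}$ is a $C^\infty$ diffeomorphism from $\Omega$ onto its image.

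The aim is to estimate $f$ without a parametric model for either $f$ or $Q$.

The classical nonparametric approach to (1) is maximum likelihood, with the error law known or parametric [Laird, 1978, Mallet et al., 1988, Chafaï and Loubes, 2006]. For the linear curve $\alpha_k+\beta_kt_j$, Comte and Samson [2012] estimate the two marginal densities by deconvolution. They allow unknown noise if it is symmetric and at least six equally spaced times are available. Dion [2014] continues this work, and Arellano and Bonhomme [2012] study identification in general linear panels. Comte and Samson close their paper by asking for the joint density of the effects, and by asking whether deconvolution can succeed in nonlinear models.

Known polynomial rates under unknown noise use either a sample of pure noise [Neumann, 1997] or a linear structure. In the second case a linear contrast, or Kotlarski's identity, separates the errors from the random effects [Li and Vuong, 1998, Delaigle et al., 2008, Comte and Kappus, 2015]. A nonlinear model generally has no such contrast. The closest results without linearity are those of Gassiat et al. [2022], who identify a multivariate signal with dependent components under arbitrary noise with independent components. Their rates are logarithmic, as are the Wasserstein rates of Capitao-Miniconi et al. [2023] for singular signals such as $(g_j(\theta_k))_j$. We know of no published polynomial rate for (1) with a general nonlinear $g$, distinct times and unknown noise.

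We answer both questions of Comte and Samson for bounded random effects and ordinary smooth noise of index $\delta>1/2$ and finite variance. Under a condition on the design (Section 3.1), one data-driven estimator converges at a polynomial rate for every smoothness $b>0$. For $b>b_0$ it attains the known-noise minimax rate $N^{-2b/(2b+2d\delta+d)}$, with no logarithmic loss. It needs no symmetry, no replicated or equally spaced times, and no lower bound on the characteristic function of the effects. It works with $d+1$ times, which is the smallest possible number.

The main step is a Lipschitz stability inequality for the noise law. Its starting point is that the noiseless values $X_l=g_l(\theta)$ satisfy a relation $X_j=\gamma(X_I)$, so that $e^{iv(X_j-\gamma(X_I))}=1$. This identity replaces the missing contrast. The function $e^{iv\gamma}$ oscillates at frequencies close to $v\nabla\gamma$. Where the slopes of $\gamma$ are small enough, the noise at a large frequency $v$ is therefore controlled by the noise at lower frequencies. Bounded frequencies need a different argument, which is a uniqueness theorem for the linearized problem.

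Several ingredients come from elsewhere. Fitting both laws through characteristic functions follows Neumann [2007]. Step 1 of the stability proof is the identification argument of Gassiat et al. [2022]. Recursions over frequency scales were used in a linear problem by Belomestny [2003]. The passage from a high-frequency estimate and uniqueness to stability is the compactness–uniqueness method of control theory [Bardos et al., 1992].

Section 2 constructs the estimator, and Section 3 states the stability inequality and the risk bounds. Section 4 checks the design condition in particular models, and Section 5 lists what remains open. The Appendix contains the proofs.

## 2. Definition of the estimator

### 2.1. Model and notations

We write $\nu^*(s)=\int e^{is\cdot x}d\nu(x)$ for the Fourier transform, $\star$ for convolution, and $\langle s\rangle=(1+|s|^2)^{1/2}$. The $\mathbb L^2$ norm is $\|\cdot\|$, and $\|f\|_b^2=(2\pi)^{-d}\int|f^*(s)|^2\langle s\rangle^{2b}ds$. Densities are identified with the measures they define. Throughout, $b>0$ and $\delta>1/2$. The classes are

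$$\mathcal A_b(L,L')=\{f \text{ density vanishing outside }\Theta:\ \|f\|\le L,\ \|f\|_b\le L'\},$$

$$\mathcal E_\delta(K)=\Big\{Q \text{ centered}:\ \int x^2dQ(x)\le K,\ \ |Q^*(u)|\ge K^{-1}\langle u\rangle^{-\delta}\ \ \forall u\in\mathbb R\Big\}.$$

For a measure $\mu$ on $\Theta$ and $s\in\mathbb R^J$, put

$$T\mu(s)=\int \exp\Big(i\sum_{j=1}^J s_jg_j(\theta)\Big)d\mu(\theta),\qquad \Phi_{\mu,Q}(s)=T\mu(s)\prod_{j=1}^JQ^*(s_j).$$

The vector $Y_k=(Y_{k,j})_j$ has characteristic function $\Phi_{f,Q}$.

### 2.2. Estimator of $Q^*$

Set

$$\widehat\Phi(s)=\frac1N\sum_{k=1}^Ne^{is\cdot Y_k},\qquad \widetilde Y_j=\frac1N\sum_{k=1}^NY_{k,j}\mathbf 1_{|Y_{k,j}|\le\sqrt N},\qquad \eta_N=\frac{(\log N)^2}{\sqrt N}.$$

Fix a sequence $\mathcal S$ that is weakly dense among all pairs $(\mu',Q')$ of a probability on $\Theta$ and a probability on $\mathbb R$. Let $\mathcal C_N$ consist of the members of $\mathcal S$ such that

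$$\sup_{|s|_\infty\le N}|\Phi_{\mu',Q'}(s)-\widehat\Phi(s)|\le\eta_N,\qquad \max_j\Big|\int g_j\,d\mu'-\widetilde Y_j\Big|\le\eta_N. \tag{2}$$

We take for $\widehat Q$ the noise law of the first member of $\mathcal C_N$. No regularity is imposed on the candidates.

### 2.3. Estimator of $f$ and cutoff selection

Let $\widehat{\mathcal M}$ be the set of $m\in\{1,2,4,\dots\}$, $m\le N$, such that

$$\widehat Q^*(u)\neq0\quad\text{and}\quad|\widehat Q^*(u)|\ge\tfrac12|Q'^*(u)|\qquad\text{for all }|u|\le m\text{ and all }(\mu',Q')\in\mathcal C_N.$$

Write $G=(g_1,\dots,g_d)$, and let $p$ be the density of $G(\theta_1)$. For $m\in\widehat{\mathcal M}$, define

$$\widehat p_m(x)=\frac1{(2\pi)^d}\int_{[-m,m]^d}e^{-is\cdot x}\frac{\widehat\Phi(s,0)}{\prod_{l=1}^d\widehat Q^*(s_l)}ds,\qquad \mathrm{pen}(m)=\frac{4m^d}{N}\max_{|u|\le m}|\widehat Q^*(u)|^{-2d}.$$

The cutoff is selected by a penalized criterion of the type used by Comte and Samson [2012]:

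$$\widehat m=\arg\min_{m\in\widehat{\mathcal M}}\{-\|\widehat p_m\|^2+\mathrm{pen}(m)\}.$$

The estimator $\widehat f$ is the projection of

$$\theta\mapsto\widehat p_{\widehat m}(G(\theta))\,|\det\nabla G(\theta)|\,\mathbf 1_\Theta(\theta) \tag{3}$$

on the $\mathbb L^2$ ball of radius $\log N$. If $\mathcal C_N$ or $\widehat{\mathcal M}$ is empty, we set $\widehat f=0$. None of $b,\delta,L,L',K$ enters this definition.

## 3. Risk bounds with unknown noise

### 3.1. A condition on the design

A *chart* is a pair $(I,j)$ with $|I|=d$ and $j\notin I$. It expresses the $j$th noiseless value through those indexed by $I$, by means of $\gamma_{I,j}=g_j\circ G_I^{-1}$. Put $D_I=|\det\nabla G_I|$ and

$$\Lambda_\kappa(\theta)=\min_{(I,j)}\sum_{l\in I}\big|\partial_l\gamma_{I,j}(G_I(\theta))\big|^\kappa=\min_{(I,j)}\sum_{l\in I}\Big(\frac{D_{(I\cup\{j\})\setminus\{l\}}(\theta)}{D_I(\theta)}\Big)^\kappa. \tag{4}$$

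The second equality is Cramer's rule. We call $\kappa$ *admissible* if

$$\kappa\ge\kappa_*:=(d+1)\delta+\frac d2\qquad\text{and}\qquad \mathrm{Leb}\{\theta\in\Theta:\Lambda_\kappa(\theta)\ge1\}<L^{-2}. \tag{5}$$

Choosing $I$ with the largest minor $D_I(\theta)$ makes all the ratios in (4) at most one, so the only obstacle is a tie. More precisely, suppose that among some $d+1$ of the times, the largest minor is unique for almost every $\theta$. Then $\Lambda_\kappa\to0$ almost everywhere as $\kappa\to\infty$, and an admissible $\kappa$ exists for every $L$.

### 3.2. Stability of the noise law

**Theorem 1.** *Assume [A1]–[A5] and let $\kappa$ be admissible. There is a constant $C$ with the following property. Let $f\in\mathcal A_b(L,L')$, $Q\in\mathcal E_\delta(K)$ and $0<\eta<1$. Let $\mu'$ and $Q'$ be any probabilities on $\Theta$ and $\mathbb R$ such that*

$$\sup_{|s|_\infty\le1/\eta}|\Phi_{\mu',Q'}(s)-\Phi_{f,Q}(s)|\le\eta,\qquad\max_j\Big|\int g_j\,d\mu'-\int g_jf\Big|\le\eta. \tag{6}$$

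*Then, for all $u\in\mathbb R$,*

$$\Big|\frac{Q'^*(u)}{Q^*(u)}-1\Big|\wedge1\le C\eta\langle u\rangle^\kappa. \tag{7}$$

The bound is linear in $\eta$. A smaller power of $\eta$ would give polynomial rates, but would not give the optimal rate for large $b$.

### 3.3. Risk bound for the estimator of $f$

**Theorem 2.** *Assume [A1]–[A5] and let $\kappa$ be admissible. There is a constant $C$ such that, for all $N\ge2$,*

$$\sup_{f\in\mathcal A_b(L,L'),\ Q\in\mathcal E_\delta(K)}\mathbb E\|\widehat f-f\|^2\le C\Big[N^{-\frac{2b}{2b+2d\delta+d}}+\Big(\frac{(\log N)^4}{N}\Big)^{b/\kappa}\Big]. \tag{8}$$

*The second term is negligible when $b>b_0:=\kappa-d\delta-d/2$. If $\kappa=\kappa_*$, then $b_0=\delta$.*

The first term is the rate available when $Q$ is known. Indeed, with $Q^*$ in place of $\widehat Q^*$, the usual computation bounds the risk of $\widehat p_m$ by $C(m^{-2b}+m^{2d\delta+d}/N)$ for every $b>0$. The condition $b>\delta$ is of the same kind as the one found by Delaigle et al. [2008] for replicates with symmetric errors.

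### 3.4. Lower bounds

**Theorem 3.** *Assume [A1]–[A5] and $K\ge\delta+2$. Suppose that some density $f_0\in C^\infty(\mathbb R^d)$ vanishing outside $\Theta$ satisfies $\|f_0\|<L$ and $\|f_0\|_b<L'$. Then there is $c>0$ such that the following hold for large $N$, the infima being over all estimators.*

*(i) For some fixed $Q_0\in\mathcal E_\delta(K)$, known to the statistician,*

$$\inf_{\widetilde f}\sup_{f\in\mathcal A_b(L,L')}\mathbb E_{f,Q_0}\|\widetilde f-f\|^2\ge cN^{-\frac{2b}{2b+2d\delta+d}}.$$

*(ii) If $\delta>1$,*

$$\inf_{\widetilde f}\sup_{f\in\mathcal A_b(L,L'),\ Q\in\mathcal E_\delta(K)}\mathbb E_{f,Q}\|\widetilde f-f\|^2\ge cN^{-\frac{2b}{2(d+1)\delta-1}}.$$

Comparing the exponents gives the main conclusion.

**Corollary 1.** *Under the assumptions of Theorems 2 and 3, if $b>b_0$, the minimax risk with unknown noise has exact order $N^{-2b/(2b+2d\delta+d)}$, and $\widehat f$ attains it. If $b<\delta-(d+1)/2$, the minimax risk exceeds this order by a positive power of $N$.*

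Thus, for $b>b_0$, adding a fixed number of times that preserve [A5] does not improve the rate.

With only $J=d$ times, $f$ is not identified. To see this, take $f$ supported in the interior of $\Theta$, and let $\lambda$ have masses $1/8,3/4,1/8$ at $-a,0,a$, so that $\lambda^*\ge1/2$. For small $a>0$, the density $p\star\lambda^{\otimes d}$ is carried by $G(\Theta)$. The pairs $(p\star\lambda^{\otimes d},Q)$ and $(p,Q\star\lambda)$ then give the same law to the data.

## 4. Special cases

### 4.1. Analytic models

**Proposition 1.** *Let $g$ be real analytic on $\mathcal T\times\Omega$, where $\mathcal T$ is an open interval and $\Omega$ is connected. If $d=1$, assume that $\partial_\theta g$ depends on $t$. Consider designs of $d+1$ times satisfying [A5].*

*(i) Outside a Lebesgue null set of designs, an admissible $\kappa$ exists for every $L$.*

*(ii) For almost every $(t_1,\dots,t_d)$ and every $L$, the value $\kappa_*$ is admissible as soon as $t_{d+1}\ne t_d$ is close enough to $t_d$.*

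The excluded case is the pure random intercept, to which the methods for repeated measurements apply.

### 4.2. Models where $b_0=\delta$ for every $L$

**One random effect.** Let $g_1,g_2$ be analytic on an interval $\Omega$, with nonvanishing derivatives and $|g_1'|\not\equiv|g_2'|$. Then $\Lambda_\kappa<1$ outside a finite subset of $\Theta$, for all $\kappa>0$. An example is $g(t,\theta)=e^{-\theta t}$ at any two distinct positive times.

**A random intercept and one further effect.** Let $g=\alpha+\varphi(t,\beta)$ with $\varphi$ smooth and $J=3$. Suppose that the three numbers $\partial_\beta\varphi(t_j,\beta)$ are distinct for all $\beta$ in an open interval containing its range. Each difference $g_j-g_l$ is strictly monotone in $\beta$, so [A5] holds. The minors are the gaps between three distinct reals, and the largest is the sum of the other two. Hence $\Lambda_\kappa<1$ everywhere for $\kappa>1$.

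Taking $\varphi=\beta t$ gives the model of Comte and Samson [2012] with bounded effects. For $b>\delta$, their joint density is estimated at the minimax rate from any three distinct times.

**The one-compartment model.** Let $g=\alpha e^{-\beta t}$ with $\Theta\subset(0,\infty)^2$, observed at four times with common step $\Delta$. Assumption [A5] holds because $\log g$ is linear in $(\log\alpha,\beta)$. Put $w=e^{-\beta\Delta}\in(0,1)$. The relations $X_2=\sqrt{X_1X_3}$ and $X_4=X_2^3/X_1^2$ give

$$\Lambda_2\le\min\Big\{\frac{w^2+w^{-2}}4,\ 4w^6+9w^4\Big\}.$$

The first expression is below one for $w^2\ge3/10$, and the second for $w^2\le3/10$. Since $\kappa_*>2$, the value $\kappa_*$ is admissible.

## 5. Conclusion

For bounded random effects and ordinary smooth noise, deconvolution extends to nonlinear mixed-effects models. Under [A5] and (5), one observation more than the number of random effects removes the need to know the noise, at no cost in rate once $b>b_0$.

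We have not determined the minimax rate for $b\le b_0$, so the exact threshold is only located between $\delta-(d+1)/2$ and $b_0$. Gaussian noise and unbounded effects are outside our assumptions. The constant in Theorem 1 comes from compactness and is not explicit. An efficient computation of $\widehat Q$ and $\widehat{\mathcal M}$ also remains to be developed.

## Appendix A. Proofs

Constants $c,C$ may change from line to line. We use the non-stationary phase bound [Hörmander, 1990, Theorem 7.7.1].

**(NS)** Let $\chi\in C_c^\infty(\mathbb R^d)$. Let $\psi$ range over a set of real functions that is bounded in $C^\infty$ near $\operatorname{supp}\chi$, with $|\nabla\psi|\ge c>0$ on $\operatorname{supp}\chi$. Then $|\int e^{i\lambda\psi}\chi|\le C_r\lambda^{-r}$ for all $r\ge0$ and $\lambda\ge1$.

When working in a chart $(I,j)$, we write $\gamma=\gamma_{I,j}$ and transport measures by $x=G_I(\theta)$. Frequencies outside $I\cup\{j\}$ are set to zero, so that

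$$T\mu(s,v)=\int e^{i(s\cdot x+v\gamma(x))}d\mu(x),\qquad s\in\mathbb R^d,\ v\in\mathbb R.$$

The same formula defines $T\nu$ for a distribution $\nu$ with compact support in $G_I(\Omega)$. Its action on a smooth function $\chi$ is written $\nu(\chi)$.

### A.1. Uniqueness for the linearized problem

**Lemma 1.** *In a chart, let $\mu$ be a probability and $\nu$ a distribution, both compactly supported in $G_I(\Omega)$, with $\nu(\gamma)=0$. Let $H:\mathbb R\to\mathbb C$ be continuous and polynomially bounded, with $H(0)=0$. If*

$$T\mu(s,v)\Big(H(v)+\sum_{l=1}^dH(s_l)\Big)=T\nu(s,v)\qquad\text{for all }(s,v), \tag{9}$$

*then $H=0$.*

*Proof.* We first show that $H$ is a polynomial. Write $H=\mathsf k^*$ for a tempered distribution $\mathsf k$, and let $\mathsf k_l$ be $\mathsf k$ placed on the $l$th axis of $\mathbb R^{d+1}$. Let $\bar\mu,\bar\nu$ be the images of $\mu,\nu$ under $x\mapsto(x,\gamma(x))$. Equation (9) says that

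$$\sum_{l=1}^{d+1}\bar\mu\star\mathsf k_l=\bar\nu.$$

Let $x_0$ maximize $\gamma$ on $\operatorname{supp}\mu$. Take $y_0>0$ and $\psi\in C_c^\infty((y_0,\infty))$. Choose $\chi\in C_c^\infty(G_I(\Omega))$ with $\chi\ge0$, $\chi(x_0)>0$, and $\gamma>\gamma(x_0)-y_0$ on its support. Apply both sides to

$$F(x,y)=\chi(x)\psi(y-\gamma(x)).$$

This function vanishes on the graph of $\gamma$, so $\bar\nu(F)=0$. It is supported in $\{y>\gamma(x_0)\}$, whereas $\bar\mu\star\mathsf k_l$ is supported in $\{y\le\gamma(x_0)\}$ for $l\le d$. The remaining term gives $\mathsf k(\psi)\int\chi\,d\mu=0$.

Thus $\mathsf k$ vanishes on $(0,\infty)$. Using a minimizer of $\gamma$, it also vanishes on $(-\infty,0)$. So $\mathsf k$ is supported at the origin and $H$ is a polynomial.

Suppose now that $H(u)=\sum_{r=1}^nc_r(iu)^r$ with $c_n\neq0$. If $n=1$, differentiating (9) in $v$ at the origin gives $c_1=\nu(\gamma)=0$, a contradiction.

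Let $n\ge2$. Put $z=iv$ and $\gamma_l=\partial_l\gamma$. Invert the Fourier transform in $s$ in (9), and test against $e^{-z\gamma}\chi$, with $\chi$ smooth. This gives

$$\int\sum_{r=1}^nc_r\Big[z^r\chi+\sum_{l=1}^d(\partial_l-z\gamma_l)^r\chi\Big]d\mu=\nu(\chi).$$

The left side is a polynomial in $z$ and the right side is constant. The coefficient of $z^n$ shows that $1+\sum_l(-\gamma_l)^n=0$ on $\operatorname{supp}\mu$. Hence $n$ is odd, and $\sum_l\gamma_l^{n-1}\ge c>0$ on $\operatorname{supp}\mu$. The coefficient of $z^{n-1}$ gives

$$\int\Big(nc_n\sum_{l=1}^d\gamma_l^{n-1}\partial_l\chi+V\chi\Big)d\mu=0,$$

where $V$ is a smooth function that does not depend on $\chi$. Take $\chi=e^{\lambda(x_1+\dots+x_d)}$. Since $\mu$ is positive, we obtain $\lambda n|c_n|c\le\max_{\operatorname{supp}\mu}|V|$ for every $\lambda>0$, which is impossible. □

### A.2. Proof of Theorem 1

By (5), there is $q_0\in(0,1)$ such that $\mathrm{Leb}\{\theta\in\Theta:\Lambda_\kappa\ge q_0\}<L^{-2}$. Fix $q_1\in(q_0,1)$ and $\bar a\in(0,1/2)$ such that

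$$\varrho:=q_1(1-\bar a)^{-d}<1.$$

Suppose that the theorem is false. Then there are $f_n,Q_n,\mu_n',Q_n',\eta_n$ satisfying its hypotheses such that, with

$$r_n=\frac{Q_n'^*}{Q_n^*},\qquad h_n=r_n-1,\qquad A_n=\sup_u\frac{|h_n(u)|\wedge\bar a}{\langle u\rangle^\kappa},$$

we have $A_n/\eta_n\to\infty$. In particular $\eta_n\to0$, and we may assume $\eta_n\le A_n$. The supremum is attained at some $v_n$. Setting $a_n=A_n\langle v_n\rangle^\kappa$, we have

$$0<a_n\le\bar a,\qquad|h_n(v_n)|\ge a_n. \tag{10}$$

We pass to subsequences freely. By Rellich's theorem, $f_n\to f$ in $\mathbb L^2$, where $f$ is a density on $\Theta$ with $\|f\|\le L$. Denote the corresponding laws by $\mu_n$ and $\mu$. By tightness, $\mu_n'\to\mu'$ and $Q_n\to Q$ weakly, and $Q^*$ does not vanish.

Dividing by the noise characteristic function gives

$$T\mu_n'(s)\prod_{j=1}^Jr_n(s_j)=T\mu_n(s)+e_n(s),\qquad e_n(s)=\frac{\Phi_{\mu_n',Q_n'}(s)-\Phi_{\mu_n,Q_n}(s)}{\prod_jQ_n^*(s_j)}. \tag{11}$$

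By (6),

$$|e_n(s)|\le C\eta_n\prod_j\langle s_j\rangle^\delta\qquad\text{if }|s|_\infty\le1/\eta_n. \tag{12}$$

Outside this cube $2\le2\eta_n|s|$. Hence $|e_n(s)|\le C\eta_n\langle s\rangle^{J\delta+1}$ for all $s$.

The definition of $A_n$ gives

$$|h_n(u)|\le A_n\langle u\rangle^\kappa\qquad\text{whenever }A_n\langle u\rangle^\kappa<\bar a. \tag{13}$$

Since $|r_n(u)|\le K\langle u\rangle^\delta$, it follows that $|h_n(u)|\le CA_n\langle u\rangle^{\kappa+\delta}$ for all $u$. Telescoping the product in (11), and using $\kappa>1$, yields

$$|T\mu_n(s)-T\mu_n'(s)|\le CA_n\langle s\rangle^{\ell},\qquad s\in\mathbb R^J,\quad \ell=\kappa+J\delta. \tag{14}$$

**Step 1: $\mu'=\mu$ and $A_n\to0$.** Work in any chart. By (6),

$$T\mu_n'(0,v)Q_n'^*(v)\to T\mu(0,v)Q^*(v).$$

So $Q_n'^*$ converges near zero to a continuous function, and $(Q_n')$ is tight. Along a subsequence, $r_n$ therefore converges locally uniformly to a continuous function $r$ with $r(0)=1$.

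Put $R(s)=\prod_{l=1}^dr(s_l)$. The limit of (11) is $T\mu'(s,v)R(s)r(v)=T\mu(s,v)$. Combining it with its value at $s=0$, we get

$$T\mu(s,v)\,T\mu'(0,v)=R(s)\,T\mu'(s,v)\,T\mu(0,v). \tag{15}$$

For real $s$, this extends to all complex $v$ by analyticity.

Fix $z\in\mathbb C$. The functions $T\mu(\cdot,z)$ and $T\mu'(\cdot,z)$ are Fourier transforms of nonzero compactly supported measures, so they are analytic and not identically zero. There is thus a real $s$ near zero at which both of them, and $R$, are nonzero. By (15), $T\mu(0,\cdot)$ and $T\mu'(0,\cdot)$ vanish to the same order at $z$.

Both functions are entire of exponential type and equal one at zero. By Hadamard's factorization, $T\mu(0,v)=e^{av}T\mu'(0,v)$ for some $a\in\mathbb C$. The second condition in (6) gives $\int\gamma\,d\mu=\int\gamma\,d\mu'$, so $a=0$.

Hence $r=1$ outside a discrete set, and so everywhere. It follows that $\mu'=\mu$. Moreover $h_n\to0$ locally uniformly, which implies $A_n\to0$.

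**Step 2: $|v_n|\to\infty$.** In the same chart, put $H_n=h_n/A_n$ and $\nu_n=(\mu_n-\mu_n')/A_n$.

By (14), $(\nu_n)$ is bounded in the Sobolev space of order $-\ell-d$. A subsequence converges weakly there to a distribution $\nu$ supported in $G_I(\Theta)$. After multiplication by a fixed cutoff function, the functions $e^{i(s\cdot x+v\gamma)}$ with $(s,v)$ bounded form a relatively compact set in the dual space. Hence $T\nu_n\to T\nu$ locally uniformly. Also $|\nu_n(\gamma)|\le\eta_n/A_n$, so $\nu(\gamma)=0$.

The functions $H_n$ are locally bounded, uniformly in $n$. Subtract $T\mu_n'$ from both sides of (11), divide by $A_n$ and use Step 1. We obtain, locally uniformly,

$$T\mu(s,v)\Big(H_n(v)+\sum_{l=1}^dH_n(s_l)\Big)\longrightarrow T\nu(s,v). \tag{16}$$

Taking $s=0$ shows that $H_n$ converges at every point outside the discrete set $Z$ of real zeros of $T\mu(0,\cdot)$. Given any $v_0$, choose $s\in(\mathbb R\setminus Z)^d$ with $T\mu(s,v_0)\ne0$. Then (16) shows that $H_n$ converges uniformly near $v_0$.

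The limit $H$ is continuous, $H(0)=0$, $|H(u)|\le\langle u\rangle^\kappa$, and (9) holds. By Lemma 1, $H=0$. But $|H_n(v_n)|\ge1$ by (10). Therefore $|v_n|\to\infty$, and $A_n=o(a_n)$.

**Step 3: a contradiction at high frequency.** By Cauchy–Schwarz, $\mathrm{Leb}\{f>0\}\ge L^{-2}$. Hence $\mu(\Lambda_\kappa<q_0)>0$. Writing $\sigma(\xi)=\sum_l|\xi_l|^\kappa$, there is thus a chart in which $\mu\{\sigma(\nabla\gamma)<q_0\}>0$. We now work in this chart. The densities $p_n$ of $\mu_n$ converge in $\mathbb L^2$ to the density $p$ of $\mu$.

Choose $q\in(q_0,q_1)$ with $\mu\{\sigma(\nabla\gamma)=q\}=0$, and define

$$U_-=\{\sigma(\nabla\gamma)<q\},\qquad U_+=\{\sigma(\nabla\gamma)>q\},\qquad B_n=\{s\in\mathbb R^d:\sigma(s/v_n)\le q\}.$$

The sets $U_\pm$ are open in $G_I(\Omega)$. Given $\tau>0$, take real functions $\chi_\pm\in C_c^\infty(U_\pm)$ such that $\|p-\chi_--\chi_+\|\le\tau$.

If $x\in\operatorname{supp}\chi_-$ and $s\notin B_n$, then $|s+v_n\nabla\gamma(x)|\ge c(|s|+|v_n|)$. The same holds if $x\in\operatorname{supp}\chi_+$ and $s\in B_n$. By (NS), for every $r\ge0$,

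$$|T\chi_-(s,v_n)|\mathbf 1_{s\notin B_n}+|T\chi_+(s,v_n)|\mathbf 1_{s\in B_n}\le C_r(|s|+|v_n|)^{-r}. \tag{17}$$

For $s\in B_n$ we have $|s_l|<|v_n|$. So (10) and (13) give $|h_n(s_l)|\le A_n\langle s_l\rangle^\kappa<\bar a$. Put $R_n(s)=\prod_{l=1}^dr_n(s_l)$. Uniformly on $B_n$, we have $\sum_l\langle s_l\rangle^\kappa\le(q+o(1))\langle v_n\rangle^\kappa$. Hence, for large $n$,

$$|R_n(s)^{-1}-1|\le(1-\bar a)^{-d}\sum_{l=1}^d|h_n(s_l)|\le\varrho\,a_n,\qquad s\in B_n. \tag{18}$$

Introduce the linear form

$$\mathcal I_n(F)=\frac1{(2\pi)^d}\int_{B_n}\overline{T\chi_-(s,v_n)}\,F(s,v_n)\,ds.$$

Divide (11) by $R_n$ and apply $\mathcal I_n$. This gives

$$h_n(v_n)\,\mathcal I_n(T\mu_n')=\mathcal I_n(T\mu_n-T\mu_n')+\mathcal I_n(e_n/R_n)+\mathcal I_n\big((R_n^{-1}-1)T\mu_n\big). \tag{19}$$

We estimate the four terms.

For any finite signed measure $\lambda$ on $G_I(\Theta)$, Parseval's formula gives

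$$\frac1{(2\pi)^d}\int_{\mathbb R^d}\overline{T\chi_-(s,v_n)}\,T\lambda(s,v_n)\,ds=\int\chi_-\,d\lambda,$$

because the two factors $e^{\pm iv_n\gamma}$ cancel. With (17) and Step 1, this shows that

$$\mathcal I_n(T\mu_n')\to\int\chi_-p.$$

The same identity, with (17) and (14), gives

$$\mathcal I_n(T\mu_n-T\mu_n')=\int\chi_-\,d(\mu_n-\mu_n')+o(A_n).$$

The last integral is $O(A_n)$, by (14) at $v=0$ and the rapid decay of $\chi_-^*$. So this term is $o(a_n)$.

Next, $\eta_n\langle v_n\rangle\le a_n<1$, so (12) applies at $(s,v_n)$ for $s\in B_n$. The volume of $B_n$ is $O(|v_n|^d)$. By Cauchy–Schwarz and Plancherel,

$$|\mathcal I_n(e_n/R_n)|\le C\eta_n\langle v_n\rangle^{(d+1)\delta+d/2}\|\chi_-\|=o(a_n),$$

since $\kappa\ge\kappa_*$ and $\eta_n=o(A_n)$.

Finally, write $p_n=\chi_-+\chi_++(p_n-\chi_--\chi_+)$. By (18), Cauchy–Schwarz, Plancherel and the bound on $T\chi_+$ in (17),

$$\big|\mathcal I_n\big((R_n^{-1}-1)T\mu_n\big)\big|\le\varrho\,a_n\|\chi_-\|\big(\|\chi_-\|+\tau+o(1)\big).$$

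Divide (19) by $a_n$, use (10), and let $n\to\infty$. We find

$$\Big|\int\chi_-p\Big|\le\varrho\|\chi_-\|(\|\chi_-\|+\tau).$$

As $\tau\to0$, $\chi_-$ tends to $p\mathbf 1_{U_-}$ in $\mathbb L^2$. Thus $\|p\mathbf 1_{U_-}\|^2\le\varrho\|p\mathbf 1_{U_-}\|^2$. This is impossible, because $\varrho<1$ and $\mu(U_-)>0$. □

### A.3. Proof of Theorem 2

It suffices to treat large $N$. All bounds below are uniform over the two classes. Write $\Phi=\Phi_{f,Q}$. Sobolev spaces are invariant under diffeomorphisms on a fixed compact set, so the density $p$ of $G(\theta_1)$ satisfies $\|p\|_b\le C$.

Let $m_0$ be the largest power of two not exceeding

$$\min\big\{N^{1/(2b+2d\delta+d)},\ c_1\eta_N^{-1/\kappa}\big\},$$

where $c_1$ is a small constant fixed below. We show that the risk is $O(m_0^{-2b})$, which is (8).

**Two events of high probability.** Let $E_1$ be the event that the true pair $(f,Q)$ satisfies (2) with $\eta_N/2$ in place of $\eta_N$.

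By Markov's inequality, $\widehat\Phi-\Phi$ is $N$-Lipschitz with probability $1-O(1/N)$. Hoeffding's inequality on a grid of mesh $N^{-2}$ in $[-N,N]^J$ then handles the first condition in (2). The bias of $\widetilde Y_j$ is at most $\mathbb E(Y_{1,j}^2)/\sqrt N$. By Bernstein's inequality, $\widetilde Y_j$ deviates from its mean by more than $\eta_N/4$ with probability at most $2e^{-c(\log N)^2}$. Thus $\mathbb P(E_1^c)=O(1/N)$.

Next, put

$$Z_m^2=\frac1{(2\pi)^d}\int_{[-m,m]^d}|\widehat\Phi(s,0)-\Phi(s,0)|^2ds,\qquad z_m^2=\frac{(m/\pi)^d}{N}.$$

Let $E_2$ be the event that $Z_m^2\le m^d/N$ for every power of two $m\in[m_0,N]$.

The variable $Z_m$ is the supremum of the centered empirical means of $\psi(Y_{k,1},\dots,Y_{k,d})$, over real $\psi$ with $\|\psi\|\le1$ and $\operatorname{supp}\psi^*\subset[-m,m]^d$. A countable dense family of such $\psi$ suffices. We have $\mathbb EZ_m\le z_m$ and $\|\psi\|_\infty\le\sqrt Nz_m$. The variances are at most $\|\psi\|_\infty\|\psi\|\|p\|\le v:=Cm^{d/2}$.

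With $B=2\sqrt Nz_m$, the inequality of Bousquet [2002] gives, with probability at least $1-e^{-x}$,

$$Z_m\le z_m+\sqrt{\frac{2x(v+2Bz_m)}N}+\frac{Bx}{3N}.$$

Take $x=2\log N$. Since $m_0$ exceeds a positive power of $N$, the right side is $(1+o(1))z_m$ uniformly in $m\ge m_0$. Hence $\mathbb P(E_2^c)=O(1/N)$.

Because $\|\widehat f\|\le\log N$, the complement of $E_1\cap E_2$ contributes $O((\log N)^2/N)=O(m_0^{-2b})$ to the risk. We now work on $E_1\cap E_2$.

**The estimated noise.** Every member of $\mathcal C_N$ satisfies (6) with $\eta=2\eta_N$. For $c_1$ small enough, Theorem 1 gives

$$\Big|\frac{Q'^*(u)}{Q^*(u)}-1\Big|\le C\eta_N\langle u\rangle^\kappa\le\frac13,\qquad|u|\le m_0,\quad(\mu',Q')\in\mathcal C_N. \tag{20}$$

Since $\mathcal S$ is dense, $\mathcal C_N$ contains a sequence converging weakly to $(f,Q)$. In particular it is not empty, and (20) shows that $m_0\in\widehat{\mathcal M}$. Passing to the limit along this sequence also gives

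$$|\widehat Q^*|\ge\tfrac12|Q^*|\quad\text{on }[-m,m],\qquad\text{for every }m\in\widehat{\mathcal M}. \tag{21}$$

Consequently $\mathrm{pen}(m_0)\le Cm_0^{2d\delta+d}/N\le Cm_0^{-2b}$.

**The error at $m_0$.** Define $\widetilde p_m$ as $\widehat p_m$, with $\Phi$ in place of $\widehat\Phi$. On $[-m,m]^d$, its Fourier transform is $p^*(s)\prod_lQ^*(s_l)/\widehat Q^*(s_l)$. For $m\in\widehat{\mathcal M}$ with $m\ge m_0$, the event $E_2$ and (21) give

$$\|\widehat p_m-\widetilde p_m\|^2\le\tfrac14\mathrm{pen}(m),\qquad\|\widetilde p_m-\widetilde p_{m_0}\|^2\le Cm_0^{-2b}. \tag{22}$$

By (20),

$$\|\widetilde p_{m_0}-p\|^2\le Cm_0^{-2b}+C\eta_N^2m_0^{2(\kappa-b)_+}\le Cm_0^{-2b}.$$

The last step uses $\eta_Nm_0^\kappa\le C$ if $b\le\kappa$, and $\eta_N^2\le CN^{-2b/(2b+2d\delta+d)}$ otherwise. Thus $\|\widehat p_{m_0}-p\|^2\le Cm_0^{-2b}$.

**The selected cutoff.** Let $W=\|\widehat p_{\widehat m}-\widehat p_{m_0}\|^2$. The frequency cubes are nested, so $W=\big|\|\widehat p_{\widehat m}\|^2-\|\widehat p_{m_0}\|^2\big|$.

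If $\widehat m\le m_0$, the definition of $\widehat m$ gives $W\le\mathrm{pen}(m_0)$. If $\widehat m>m_0$, it gives $\mathrm{pen}(\widehat m)\le\mathrm{pen}(m_0)+W$, while (22) gives $W\le Cm_0^{-2b}+\frac12\mathrm{pen}(\widehat m)$. In both cases $W\le Cm_0^{-2b}$.

The change of variables (3) multiplies the squared error by at most $\max_\Theta|\det\nabla G|$. The final projection does not increase it once $\log N\ge L$. □

### A.4. Proof of Theorem 3

Here $m$ is a large parameter. A quantity is called negligible if it is $O(m^{-r})$ for every $r$.

**The reference noise.** Define $Q_0$ by

$$Q_0^*(u)=\tfrac12\langle u\rangle^{-\delta}+\tfrac12(1+|u|)e^{-|u|}.$$

It is the equal mixture of a symmetrized Gamma law and the density $\frac2\pi(1+x^2)^{-2}$. Its variance is $(\delta+1)/2$, so $Q_0\in\mathcal E_\delta(K)$. The function $Q_0^*$ and its first two derivatives are $O(\langle u\rangle^{-\delta})$, as are all its derivatives on $|u|\ge1$.

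For $S\subset\mathbb R^J$, put

$$\|F\|_S^2=\sum_{\alpha\in\{0,1,2\}^J}\int_S|\partial^\alpha F(s)|^2\prod_j\langle s_j\rangle^{-2\delta}ds.$$

Let $P$ be the law of $Y_1$ under noise $Q_0$ and any law of the effects on $\Theta$. Its density is at least $c\prod_j(1+y_j^2)^{-2}$. If $P'$ is a law with $P'^*-P^*=F\prod_jQ_0^*(s_j)$, the formulas of Plancherel and Leibniz give

$$\mathrm{KL}(P',P)\le\chi^2(P',P)\le C\|F\|^2_{\mathbb R^J}. \tag{23}$$

Let $S_n(\lambda)$ be the set where at least $n$ coordinates exceed $\lambda m$ in absolute value. For $w\in\mathbb L^2(\Theta)$,

$$\|Tw\|^2_{S_d(\lambda)}\le C_\lambda\|w\|^2m^{-2d\delta},\qquad\|Tw\|^2_{S_{d+1}(\lambda)}\le C_\lambda\|w\|^2m^{1-2(d+1)\delta}. \tag{24}$$

Indeed, select a set $I$ of $d$ large coordinates and bound their weights by $C_\lambda m^{-2d\delta}$. By [A5] and Plancherel, $\int|\partial^\alpha Tw|^2ds_I\le C\|w\|^2$, uniformly in the other coordinates. Each remaining weight is integrable because $\delta>1/2$. A further large coordinate contributes $C_\lambda m^{1-2\delta}$.

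**The perturbations.** Take $\theta_0$ with $f_0(\theta_0)>0$. Choose a unit vector $\omega$ outside all spans of $d-1$ of the vectors $\nabla g_j(\theta_0)$.

There exist a closed ball $U$ around $\theta_0$ on which $f_0>0$, a ball $O$ of radius less than one around $\omega$, and $\rho\in(0,1)$, such that

$$\Big|\xi+\sum_js_j\nabla g_j(\theta)\Big|\ge c(m+|s|),\qquad\theta\in U,\quad\xi\in\pm mO, \tag{25}$$

in each of the following cases:

- (a) at most $d-1$ of the $|s_j|$ exceed $\rho m$;
- (b) at most $d$ of the $|s_j|$ exceed $\rho m$, and one is at least $m/\rho$.

In case (a), $\xi/m$ and any $d-1$ gradients form a uniformly nondegenerate basis if $U$ and $O$ are small, and the other terms are $O(\rho m)$. In case (b), any $d$ gradients form such a basis, and the other terms are $O(m)$. In both cases (25) follows for small $\rho$.

Fix $\chi\in C_c^\infty$ supported in $U$ and equal to one on a cube of side $2\pi/\lambda_0$. Let $\Xi=\lambda_0\mathbb Z^d\cap mO$, which has cardinality $M\asymp m^d$. For $a\in\mathbb R^\Xi$, put

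$$w_a(\theta)=c_0m^{-b}\chi(\theta)\sum_{\xi\in\Xi}a_\xi\cos(\xi\cdot\theta),\qquad f_a=\Big(1-\int w_a\Big)f_0+w_a.$$

The cosines are orthogonal on cubes of side $2\pi/\lambda_0$. Hence

$$\|w_a\|\asymp c_0m^{-b}|a|,\qquad\|w_a\|_b\le Cc_0|a|.$$

The second bound follows from Leibniz's formula at integer orders, and from interpolation in general.

For $|a|\le1$, (NS) shows that $\int w_a$ is negligible. So $f_a\in\mathcal A_b(L,L')$ if $c_0$ is small, $m$ is large and $\|w_a\|_\infty\le\frac12\min_Uf_0$. By (25) and (NS), $\|Tw_a\|_S$ is negligible when $S$ is the set where (a) or (b) holds.

**Proof of (i).** Draw $a$ uniformly in $\{\pm M^{-1/2}\}^\Xi$. Hoeffding's inequality on a grid of polynomial size shows that $\|w_a\|_\infty\le Cm^{-b}\sqrt{\log m}$ with probability at least $1/2$. A Hamming ball of radius $M/4$ has probability at most $e^{-M/8}$.

We can therefore select at least $\frac12e^{M/8}$ vectors $a$, at mutual Euclidean distance at least one, with $f_a\in\mathcal A_b(L,L')$. These densities and $f_0$ are pairwise $cc_0m^{-b}$-separated in $\mathbb L^2$.

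Case (a) holds outside $S_d(\rho)$. By (23) and (24), the divergence between the laws of the sample under $f_a$ and $f_0$ is at most $Cc_0^2Nm^{-2b-2d\delta}$. For $m=N^{1/(2b+2d\delta+d)}$, this is at most $Cc_0^2M$. With $c_0$ small, Fano's method [Tsybakov, 2009, Theorem 2.5] gives a risk of at least $cm^{-2b}$.

**Proof of (ii).** Let $\zeta$ be smooth and even, with $0\le\zeta\le1$. Assume that it equals one on $\rho\le|u|\le1/\rho$ and is supported in $\rho/2\le|u|\le2/\rho$. Define

$$Q_1^*(u)=Q_0^*(u)\big(1+\zeta(u/m)\big),\qquad R(s)=\prod_{j=1}^J\big(1+\zeta(s_j/m)\big).$$

The function $Q_1^*-Q_0^*$ and its fourth derivative have $\mathbb L^1$ norm $O(m^{1-\delta})$. Its inverse Fourier transform is thus real and bounded by $Cm^{1-\delta}(1+x^2)^{-2}$. Since $\delta>1$, $Q_1$ is a probability for large $m$. It belongs to $\mathcal E_\delta(K)$, because $Q_1^*\ge Q_0^*$, with equality near zero.

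Let $a$ be a coordinate vector. Compare the pairs $(f_a,Q_0)$ and $(f_{2^{-d}a},Q_1)$. Both belong to the classes for large $m$, and their densities are $cm^{-b}$ apart. Up to a term of negligible norm, the function $F$ in (23) is

$$F=(R-1)Tf_0+(2^{-d}R-1)Tw_a.$$

Fix $\rho'>0$ much smaller than $\rho$. The derivatives of $R$ are bounded, so (24) gives

$$\|F\|^2_{S_{d+1}(\rho')}\le Cm^{1-2(d+1)\delta}.$$

For $s\notin S_{d+1}(\rho')$, there is a set $I$ of $d$ indices such that $|s_j|\le\rho'm$ for all $j\notin I$. We treat the two terms of $F$ in turn.

- The factor $R-1$ vanishes near $s$ unless some $|s_j|\ge\rho m/2$. In that event, [A5] and the smallness of $\rho'$ give $|\sum_js_j\nabla g_j|\ge c(m+|s|)$ on $\Theta$. So (NS) applies to $Tf_0$ and its derivatives.
- The factor $2^{-d}R-1$ vanishes near $s$ if $\rho m<|s_j|<m/\rho$ for all $j\in I$. Otherwise (a) or (b) holds.

The complement of $S_{d+1}(\rho')$ therefore contributes a negligible amount.

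With $m=N^{1/(2(d+1)\delta-1)}$, (23) shows that the divergence between the two laws of the sample stays bounded. The two-point bound [Tsybakov, 2009, Theorem 2.2] gives a risk of at least $cm^{-2b}$. □

### A.5. Proof of Proposition 1

Let $\mathsf D(t_1,\dots,t_d;\theta)=\det(\nabla_\theta g(t_l,\theta))_{l\le d}$. We may assume $\mathsf D\not\equiv0$, since otherwise no design satisfies [A5].

The function $\mathsf D^2$ is not constant in $t_d$. For $d\ge2$, this is because it vanishes at $t_d=t_1$. For $d=1$, it follows from the hypothesis and continuity. Hence the analytic functions

$$\mathsf D^2(t_1,\dots,t_d;\theta)-\mathsf D^2(t_1,\dots,t_{d-1},t_{d+1};\theta)\qquad\text{and}\qquad\partial_{t_d}\mathsf D(t_1,\dots,t_d;\theta)$$

are not identically zero, and their zero sets are null.

(i) By Fubini's theorem and permutation of the times, for almost every design the $d+1$ minors $D_I(\theta)$ are distinct for almost every $\theta$. The remark after (5) applies.

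(ii) For almost every $(t_1,\dots,t_d)$, the ratio $c(\theta)=\partial_{t_d}\mathsf D/\mathsf D$ is defined and nonzero for almost every $\theta$. Let $t_{d+1}=t_d+\tau$. After division by $D_{\{1,\dots,d\}}$, two of the minors are $1$ and $1+c(\theta)\tau+O(\tau^2)$, and the others are $O(|\tau|)$. Since $\kappa_*>1$,

$$\Lambda_{\kappa_*}(\theta)\le1-\kappa_*|c(\theta)\tau|+o(|\tau|).$$

For almost every $\theta$, this is below one for all small $\tau\neq0$. By dominated convergence, $\mathrm{Leb}\{\theta\in\Theta:\Lambda_{\kappa_*}\ge1\}\to0$ as $\tau\to0$. □
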